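\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\U}{\mathcal U}
\newcommand{\Z}{\mathfrak Z}
\newcommand{\dd}{\mathrm d}
\newcommand{\law}{\stackrel{\mathcal L}{\rightarrow}}

\begin{document}

\title{On Asymptotic Efficiency of Maximum Likelihood under Arbitrary Designs, with Application to Stochastic Differential Equations with Random Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maitra and Bhattacharya (2016) studied the maximum likelihood estimator ($MLE$) for independent, non-identical stochastic differential equations ($SDE$'s) with random effects, along designs converging to a point of nonsingular information. Other normal limit theorems for general nonlinear models also restrict the way in which information accumulates.

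In this article we show that analytic models with compact design and parameter spaces need no such restriction. Suppose only that the design admits some consistent estimator of $\theta\in\R^p$. Then, outside a set of parameter values of Hausdorff dimension at most $p-1$, the model is locally asymptotically normal in suitable curved coordinates, Wilks' theorem holds, and the $MLE$ of each component of $\theta$ is asymptotically normal and efficient. The dimension bound is sharp, the coordinates cannot be taken linear, and infinite differentiability cannot replace analyticity. The theorem applies to $SDE$'s with nonlinear drift, non-Gaussian random effects, covariates and measurement error.
\end{abstract}

\section{Introduction}

Delattre, Genon-Catalot and Samson (2013) and Maitra and Bhattacharya (2016) consider independent diffusions whose drifts contain unobserved random effects. We take the model in the form
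\begin{equation}
dX_i(t)=b(X_i(t),\phi_i,c_i,\theta)\,dt+dW_i(t),\quad X_i(0)=x^i,\quad 0\le t\le T_i,
\label{sde}
\end{equation}
a known diffusion coefficient having been removed by Lamperti's transformation. The $W_i$ are independent Brownian motions. The effects $\phi_i$ are independent of them and of each other, with laws $g(\varphi,c_i,\theta)\,d\nu(\varphi)$, and $c_i$ is a covariate. The known sequence $z_i=(x^i,T_i,c_i)$ is the \emph{design}.

Both papers take a drift $\phi_ib(x)$ with Gaussian $\phi_i$, and the first uses a constant design. The second lets the design vary in a compact set, but passes to a convergent subsequence and assumes an invertible information matrix, in order to apply the results of Hoadley (1971). This leaves a basic question: for which designs in a compact set is likelihood inference valid?

The question concerns any sequence of independent observations, and we answer it in that generality. Let $Y_i$ have a positive density $f(y|z_i,\theta)$ with respect to a $\sigma$-finite measure $m$. Here $z_i$ lies in a compact subset $\Z$ of a Euclidean space, and $\theta$ in a compact set $\Omega\subset\R^p$. Write $\U=\Z\times\Omega$ and $f_u=f(\cdot|z,\theta)$ for $u=(z,\theta)$. We make two assumptions.
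\begin{itemize}
\item[(H1)] $\U$ is covered by finitely many open complex balls $D$ with centres in $\U$. For almost every $y$, the function $u\mapsto f_u(y)$ is holomorphic on their union and real for real $u$. For each ball,
\[
\int\frac{\sup_{u\in D}|f_u(y)|^2}{\inf_{u\in D\cap\U}f_u(y)}\,dm(y)<\infty .
\]
\item[(H2)] For all $\theta\neq\theta'$ in $\Omega$,
\[
H_n^2(\theta,\theta')=\sum_{i=1}^n\int\Big(\sqrt{f(y|z_i,\theta)}-\sqrt{f(y|z_i,\theta')}\Big)^2dm(y)\rightarrow\infty .
\]
\end{itemize}
Assumption (H1) does not involve the design sequence. Assumption (H2) is necessary for the existence of a consistent estimator: if it fails, the laws of the whole sequence $(Y_i)$ under $\theta$ and $\theta'$ are equivalent (Kakutani, 1948).

Our main result, Theorem \ref{main}, says that this necessary condition already yields the classical limit theory at every interior parameter value outside a set of dimension at most $p-1$, and so almost everywhere. The design need not converge. The eigenvalues of the information matrix may grow at unrelated and arbitrarily slow rates, and its eigenvectors may vary with $n$ and with $\theta$.

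Divergence of the information alone is known to give asymptotic normality in generalized linear models with natural link and bounded regressors (Fahrmeir and Kaufmann, 1985). For general nonlinear models, the normal limit theorems of Hoadley (1971), Sweeting (1980), Ibragimov and Has'minskii (1981) and Wu (1981) need further conditions, which make the criterion approximately quadratic after a \emph{linear} rescaling of $\theta$. Under (H1) and (H2) this can fail at every parameter value (Example 2 below). Wu also proved the regression version of the necessity of (H2), and Pronzato (2009) treated finite design spaces. P\'azman and Pronzato (2006) showed that asymptotically singular designs can give non-normal limits. Le Cam (1970) obtained almost everywhere regularity for identically distributed observations. Drton (2009) and Watanabe (2009) use algebraic and analytic structure in that case, where the geometry of the model does not change with $n$.

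For $SDE$'s with random effects, Gro{\ss}e Ruse, Samson and Ditlevsen (2017) allow covariates with linear Gaussian effects. Delattre and Masuda (2025) treat certain non-Gaussian effects by quasi-likelihood under high-frequency sampling. The survey of Delattre (2021) finds the theory confined to drifts linear in the effects and to observations without error.

Section \ref{sec2} localizes the $MLE$. Section \ref{sec3} proves the main theorem, verifies (H1) for (\ref{sde}), and shows that the result is sharp. Section \ref{sec4} concludes. The geometric arguments are in the Appendix.

We write $\ell_n(\theta)$ and $\mathcal I_n(\theta)$ for the log-likelihood and Fisher information of $Y_1,\dots,Y_n$, and $\hat\theta_n$ for a measurable maximizer of $\ell_n$ on $\Omega$. Norms are Euclidean or Hermitian, $\dd$ denotes the differential, and ``$\law$'' denotes convergence in distribution. The positive constants $c,C$ do not depend on $n$ or on the design, and may change from line to line.

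\section{Consistency of $MLE$ under arbitrary designs}\label{sec2}

\subsection{Reduction to finitely many analytic functions}

We use two lemmas, both proved in the Appendix. The first says that the probabilities of finitely many events control the whole density.

\begin{lemma}\label{reduce}
Assume (H1). There are measurable sets $E_1,\dots,E_k$, a function $A\in L^2(m)$ and $r_0>0$ with the following properties. The map $\eta(u)=(\int_{E_j}f_u\,dm)_{j\le k}$ is holomorphic near $\U$, and outside one $m$-null set,
\begin{align}
|\sqrt{f_u}-\sqrt{f_{u'}}|&\le A\,|\eta(u)-\eta(u')| &&(u,u'\in\U),\label{lip1}\\
|f_u-f_{u'}|&\le A\sqrt{f_{u'}}\,|\eta(u)-\eta(u')| &&(u'\in\U,\ u\text{ complex},\ |u-u'|\le r_0).\label{lip2}
\end{align}
\end{lemma}

Put $\eta_i(\theta)=\eta(z_i,\theta)$ and $e_n^2(\theta,\theta')=\sum_{i\le n}|\eta_i(\theta)-\eta_i(\theta')|^2$. Hellinger distance dominates total variation distance, so (\ref{lip1}) gives
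\begin{equation}
c\,e_n\le H_n\le C\,e_n\quad\text{on }\Omega^2 .\label{equiv}
\end{equation}
The second lemma bounds what Langberg and Schulman (2010) call total sensitivity.

\begin{lemma}\label{lever}
Let $Q$ be real analytic near a product $Z\times\Theta$ of compact sets. There is $C$ such that, for all $n$, all $z_i\in Z$ and all $w_i\ge0$,
\begin{equation}
\sum_{i=1}^n\ \sup_{\theta\in\Theta}\frac{w_iQ(z_i,\theta)^2}{\sum_{j\le n}w_jQ(z_j,\theta)^2}\le C\qquad(0/0=0).\label{sens}
\end{equation}
\end{lemma}

\subsection{Localization of $MLE$}

\begin{theorem}\label{tight}
Assume (H1). For every design, every $n$, every $\theta_0\in\Omega$ and every $r>0$,
\[
P_{\theta_0}\big(H_n(\hat\theta_n,\theta_0)>r\big)\le C/r .
\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{lever} to each component of $\eta(z,\theta)-\eta(z,\theta')$ on $\Z\times\Omega^2$. This gives numbers $h_1,\dots,h_n$ with $\sum h_i\le C$ and
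\[
|\eta_i(\theta)-\eta_i(\theta')|^2\le h_i\,e_n^2(\theta,\theta').
\]
The functions $(z,j)\mapsto[\eta(z,\theta)-\eta(z,\theta')]_j$ form a Vapnik--Chervonenkis subgraph class. Indeed, after $\Z$ and $\Omega$ are enlarged to finite unions of boxes, they form a definable family in the o-minimal structure of restricted analytic functions (Denef and van den Dries, 1988; van den Dries, 1998, Chapter 5).

On $B_r=\{\theta:e_n(\theta,\theta_0)\le r\}$ the vectors $(\eta_i(\theta)-\eta_i(\theta_0))_i$ have the envelope $(r\sqrt{h_i})_i$, of norm at most $Cr$. The uniform entropy bound for such classes (van der Vaart and Wellner, 1996, Theorem 2.6.7) shows that $B_r$ is covered by $C\epsilon^{-C}$ balls of $e_n$-radius $\epsilon r$, for $0<\epsilon<1$.

Let $\zeta_i(\theta)=\{f(Y_i|z_i,\theta)/f(Y_i|z_i,\theta_0)\}^{1/2}-1$ and
\begin{equation}
a_i=A(Y_i)/\sqrt{f(Y_i|z_i,\theta_0)},\qquad\text{so that }E_{\theta_0}a_i^2=\int A^2dm .\label{ai}
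\end{equation}
By (\ref{lip1}), $\sum_i|\zeta_i(\theta)-\zeta_i(\theta')|^2\le(\sum_ih_ia_i^2)\,e_n^2(\theta,\theta')$. Put $\mathbb G_n=\sum_i(\zeta_i-E_{\theta_0}\zeta_i)$. Symmetrization, followed by Dudley's entropy inequality conditionally on the data, gives
\[
E_{\theta_0}\sup_{B_r}|\mathbb G_n|\le Cr\,E_{\theta_0}\Big(\sum_ih_ia_i^2\Big)^{1/2}\le Cr .
\]
Now $\ell_n(\theta)-\ell_n(\theta_0)\le2\sum_i\zeta_i(\theta)=2\mathbb G_n(\theta)-H_n^2(\theta,\theta_0)$, so $\mathbb G_n(\hat\theta_n)\ge c\,e_n^2(\hat\theta_n,\theta_0)$. By Markov's inequality, the event $2^jr<e_n(\hat\theta_n,\theta_0)\le2^{j+1}r$ has probability at most $C2^{-j}/r$. Sum over $j\ge0$ and use (\ref{equiv}).
\end{proof}

Under (H2), the continuous functions $e_n$ increase to infinity off the diagonal, hence uniformly on each compact set $\{|\theta-\theta'|\ge\rho\}$. So there are positive numbers $\rho_n\downarrow0$ such that, on $\Omega^2$,
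\begin{equation}
e_n(\theta,\theta')\le1/\rho_n\quad\Longrightarrow\quad|\theta-\theta'|\le\rho_n .\label{dini}
\end{equation}
In particular, $\hat\theta_n$ is consistent.

\section{Asymptotic normality and efficiency of $MLE$ under arbitrary designs}\label{sec3}

Throughout this section $\psi$ is a real analytic function near $\Omega$. It is the quantity of interest, for instance a component of $\theta$.

\subsection{Local coordinates}

Theorem \ref{tight} confines $\hat\theta_n$ to a bounded part of the surface $\theta\mapsto(\eta_1(\theta),\dots,\eta_n(\theta))$. That part may be folded, or may consist of several sheets, and each new observation may create new folds. The central step of this article is to show that almost every $\theta_0$ is affected only finitely often.

\begin{theorem}\label{chart}
Assume (H1) and (H2). There is a set $\mathcal E$ of Hausdorff dimension at most $p-1$ with the following property. For each $\theta_0\in int(\Omega)\setminus\mathcal E$ there are $R_n\to\infty$ and, for all large $n$, holomorphic maps $\Phi_n:\{x\in\C^p:|x|<R_n\}\to\C^p$, taking real points into $\Omega$, such that
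\begin{itemize}
\item[(a)] $\Phi_n(0)=\theta_0$ and $\sup_x|\Phi_n(x)-\theta_0|\to0$;
\item[(b)] $e_n(\Phi_n(x),\theta_0)\le3|x|$ for all $x$, and $e_n(\Phi_n(x),\theta_0)\ge|x|-o(1)$ uniformly over real $x$;
\item[(c)] every $\theta\in\Omega$ with $e_n(\theta,\theta_0)\le R_n/10$ equals $\Phi_n(x)$ for some real $x$;
\item[(d)] $\|\dd(\psi\circ\Phi_n)(x)\|\le4\,\|\dd(\psi\circ\Phi_n)(0)\|$ for all $x$.
\end{itemize}
\end{theorem}

The proof is in the Appendix. A direct union bound over $n$ is not available, because the smallest eigenvalue of $\mathcal I_n$ may grow arbitrarily slowly, and curvature is not monotone in $n$. What is monotone is the information about one coordinate when a given set of other coordinates is unknown. Each such quantity therefore needs to be examined at only two times in each period during which it doubles, and the resulting exceptional sets are summable. A degree argument then builds $\Phi_n$ from these quantities, one coordinate at a time.

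\subsection{Asymptotic normality and efficiency}

Let $\sigma_n^2(\theta)=\dd\psi(\theta)\,\mathcal I_n(\theta)^{-1}\dd\psi(\theta)^T$ be the Cram\'er--Rao bound for $\psi$.

\begin{theorem}\label{main}
Assume (H1) and (H2). There is a set $\mathcal E$ of Hausdorff dimension at most $p-1$ such that, for every $\theta_0\in int(\Omega)\setminus\mathcal E$, the matrix $\mathcal I_n(\theta_0)$ is invertible for large $n$ and the following hold under $P_{\theta_0}$.
\begin{itemize}
\item[(i)] There are maps $x\mapsto\theta_n(x)\in\Omega$, defined on balls exhausting $\R^p$ and satisfying $\theta_n(0)=\theta_0$, and random vectors $\xi_n\law N(0,I_p)$, such that
\[
\ell_n(\theta_n(x))-\ell_n(\theta_0)=x^T\xi_n-\tfrac12|x|^2+o_P(1)
\]
uniformly on bounded sets. With probability tending to one, $\hat\theta_n=\theta_n(\xi_n+o_P(1))$.
\item[(ii)] $2\{\ell_n(\hat\theta_n)-\ell_n(\theta_0)\}\law\chi^2_p$.
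\end{itemize}
If moreover $\dd\psi(\theta_0)\neq0$, then:
\begin{itemize}
\item[(iii)] $\{\psi(\hat\theta_n)-\psi(\theta_0)\}/\sigma_n(\theta_0)\law N(0,1)$, and $\sigma_n(\hat\theta_n)/\sigma_n(\theta_0)\to1$ in probability.
\item[(iv)] Let the loss $w\ge0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$. Every sequence of estimators $\tilde\psi_n$ satisfies
\[
\sup_{K>0}\ \liminf_{n\to\infty}\ \sup_{H_n(\theta,\theta_0)\le K}E_\theta\,w\Big(\frac{\tilde\psi_n-\psi(\theta)}{\sigma_n(\theta_0)}\Big)\ \ge\ E\,w(N(0,1)),
\]
with equality for $\tilde\psi_n=\psi(\hat\theta_n)$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $\mathcal E$ and $\Phi_n$ from Theorem \ref{chart}. Suppressing $n$, put
\[
r_i(x)=\frac{f(Y_i|z_i,\Phi_n(x))}{f(Y_i|z_i,\theta_0)}-1,\qquad
\alpha_i=\frac1{R_n}\sup_{|x|\le R_n/2}|\eta_i(\Phi_n(x))-\eta_i(\theta_0)| .
\]
By the mean value inequality for holomorphic functions, $R_n^2\alpha_i^2$ is at most a constant times the average of $|\eta_i\circ\Phi_n-\eta_i(\theta_0)|^2$ over $|x|<R_n$. Hence (b) and boundedness of $\eta$ give
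\[
\sum_i\alpha_i^2\le C,\qquad\max_i\alpha_i\le C/R_n\to0 .
\]
The variables $a_i^2$ of (\ref{ai}) are uniformly integrable, because
\[
E\,a_i^2\mathbf 1\{a_i>K\}\le\int A^2\,\mathbf 1\{A^2>K^2\min_{\U}f_u\}\,dm .
\]
By (a), (\ref{lip2}) and Cauchy's estimates, for $|x|\le R_n/4$,
\begin{equation}
\|\dd r_i(x)\|\le C\alpha_ia_i,\qquad\|\dd^2r_i(x)\|\le C\alpha_ia_i/R_n .\label{cauchy}
\end{equation}

\emph{The quadratic expansion.} We have $Er_i(x)=0$ for real $x$, and so for complex $x$ by analytic continuation. Let $\xi_n=\sum_i\dd r_i(0)^T$, with covariance matrix $J_n$. By the preceding bounds, $J_n$ is bounded and the summands satisfy Lindeberg's condition. Hellinger distance is at most $\chi^2$-distance, so (b), (\ref{equiv}) and (\ref{cauchy}) give, uniformly over real unit vectors $x$,
\[
1-o(1)\le C\sum_iEr_i(x)^2=C\,x^TJ_nx+o(1).
\]
Thus $J_n^{-1}$ is bounded for large $n$, and $J_n^{-1/2}\xi_n\law N(0,I_p)$. As $J_n=\dd\Phi_n(0)^T\mathcal I_n(\theta_0)\,\dd\Phi_n(0)$, the matrix $\mathcal I_n(\theta_0)$ is invertible.

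By independence, (\ref{lip2}) and (b), we have $E|\sum_ir_i(x)|^2\le CR_n^2$ throughout the complex ball. The mean value inequality gives $\sup_{|x|\le R_n/2}|\sum_ir_i(x)|=O_P(R_n)$. By Cauchy's estimates, uniformly on bounded sets,
\[
\sum_ir_i(x)=x^T\xi_n+O_P(1/R_n).
\]
Lindeberg's condition and (\ref{cauchy}) also give $\max_i|r_i(x)|=o_P(1)$ and $\sum_ir_i(x)^2=x^TJ_nx+o_P(1)$, uniformly on bounded real sets. Expanding $\sum_i\log(1+r_i)$ yields
\[
\ell_n(\Phi_n(x))-\ell_n(\theta_0)=x^T\xi_n-\tfrac12x^TJ_nx+o_P(1).
\]
By Theorem \ref{tight}, (c) and (b), with probability tending to one $\hat\theta_n=\Phi_n(\hat x_n)$, where $\hat x_n=O_P(1)$. Comparing the expansion at $\hat x_n$ and at $J_n^{-1}\xi_n$ shows that $\hat x_n=J_n^{-1}\xi_n+o_P(1)$. A real linear change of $x$, bounded and with bounded inverse, makes $J_n=I_p$. This proves (i) and (ii).

\emph{The functional $\psi$.} Let $q_n=\dd(\psi\circ\Phi_n)(0)$, so that $\sigma_n^2(\theta_0)=q_nJ_n^{-1}q_n^T$. By (d) and Cauchy's estimates, $\dd(\psi\circ\Phi_n)(x)=q_n+o(|q_n|)$ on bounded sets. Therefore
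\[
\psi(\hat\theta_n)-\psi(\theta_0)=q_nJ_n^{-1}\xi_n+o_P(|q_n|),
\]
which is the first claim in (iii).

The Cram\'er--Rao bound is invariant under reparametrization. For the second claim it therefore suffices to show that the information matrix
\[
J_n(x)=\sum_iE\,\frac{\dd r_i(x)^T\dd r_i(x)}{1+r_i(x)}
\]
equals $J_n+o(1)$ on bounded real sets. Applying (\ref{lip2}) with base point $\Phi_n(x)$ bounds the $i$-th integrand by $C\alpha_i^2a_i^2$. Hence the events $\{a_i>K\}$ contribute an amount that is uniformly small for large $K$. On $\{a_i\le K\}$, (\ref{cauchy}) gives $r_i(x)=o(1)$ and $\dd r_i(x)-\dd r_i(0)=o(\alpha_i)$, uniformly in $i$. The claim follows.

Finally, rotate the normalized coordinates so that $\{\psi(\theta_n(x))-\psi(\theta_0)\}/\sigma_n(\theta_0)\to x_1$ locally uniformly. By (b), (c) and (\ref{equiv}), bounded sets of $x$ correspond to bounded $H_n$-neighbourhoods of $\theta_0$. The inequality in (iv) is now the local asymptotic minimax theorem for the experiments in (i) (van der Vaart and Wellner, 1996, Theorem 3.11.5). By Le Cam's third lemma, $\{\psi(\hat\theta_n)-\psi(\theta_n(x_n))\}/\sigma_n(\theta_0)\law N(0,1)$ under $\theta_n(x_n)$ for every convergent sequence $x_n$. This gives the equality.
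\end{proof}

The set $\mathcal E$ depends on the design and on $\psi$. One set serves for any countable family of functions $\psi$.

\subsection{Verification of the regularity condition in the $SDE$ set-up}

Let $z_i=(x^i,T_i,c_i)$ range over a compact set $\mathfrak X\times\mathfrak T\times\mathfrak C$ with $\mathfrak T\subset(0,\infty)$. We observe either the whole path of $X_i$, or the noisy readings
\begin{equation}
X_i(s_jT_i)+\varsigma\,\varepsilon_{ij},\qquad j=1,\dots,j_0 .\label{noise}
\end{equation}
Here the $s_j\in[0,1]$ are fixed, the $\varepsilon_{ij}$ are standard normal and independent of everything else, and $\varsigma>0$ is a component of $\theta$. We assume:
\begin{itemize}
\item[(H1$'$)] There are $K,\delta_0>0$, a complex neighbourhood $\mathcal N$ of $\mathfrak C\times\Omega$, and a measurable function $\kappa(\varphi)\ge1$ such that the following hold.
\begin{enumerate}
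\item[(i)] $b(x,\varphi,c,\theta)$ is holomorphic in $(x,c,\theta)\in\Sigma\times\mathcal N$, where $\Sigma=\{|\mathrm{Im}\,x|<\delta_0(1+|\mathrm{Re}\,x|)\}$, and $|b|\le K(|x|+\kappa(\varphi))$.
\item[(ii)] $\log g(\varphi,c,\theta)$ is holomorphic in $(c,\theta)\in\mathcal N$, and $|\log g|\le K\kappa(\varphi)^2$. For each $(c,\theta)\in\mathfrak C\times\Omega$ there is $a>0$ with $\int e^{a\kappa^2}g\,d\nu<\infty$.
\end{enumerate}
Both functions are measurable, and real for real arguments.
\end{itemize}
With $\kappa=1+|\varphi|$, part (i) is a complex form of the linear growth condition of Delattre et al.\ (2013). Part (ii) then covers Gaussian effects whose mean and nonsingular covariance are analytic in $(c,\theta)$. It also covers finite mixtures of such laws with positive analytic weights, by including the label in $\varphi$. No closed form of the likelihood is needed.

We first give a criterion for (H1). Suppose that the observed and latent variables have a joint density $f_0e^{\Lambda_u}$ with respect to a product measure, where $f_0>0$ is free of $u$. Suppose that $\Lambda_u$ is holomorphic on a fixed complex neighbourhood of $\U$, real for real $u$, and bounded there by a random variable $\Gamma$. Suppose finally that for each $u_*\in\U$ there is $a>0$ with $E_{u_*}e^{a\Gamma}<\infty$.

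By Cauchy's estimates, $|\Lambda_u-\Lambda_{u_*}|\le a\Gamma/3$ on a small ball about $u_*$. For the joint density, the integral in (H1) is thus at most $E_{u_*}e^{a\Gamma}$. Write $\overline f$ and $\underline f$ for the supremum and infimum appearing there. The inequality $(\int\overline f)^2/\int\underline f\le\int\overline f^{\,2}/\underline f$ shows that (H1) survives integration over the latent variables.

To apply this to (\ref{sde}), put $\tau=\sqrt T$ and replace the path by the equivalent observation $\omega(s)=\{X(sT)-x\}/\tau$, $0\le s\le1$. By the formulas of Girsanov and It\^o, $(\phi,\omega)$ has density $e^{\Lambda_u}$ with respect to the product of $\nu$ and Wiener measure, where
\[
\Lambda_u=\log g+\tau\int_0^{\omega(1)}b(x+\tau r)\,dr-\frac{\tau^2}2\int_0^1(b^2+\partial_xb)(x+\tau\omega(s))\,ds
\]
and the arguments $\varphi,c,\theta$ are suppressed. For complex $(x,T)$ close to $\mathfrak X\times\mathfrak T$ and all real $r$, a disc of fixed radius about $x+\tau r$ lies in $\Sigma$. Hence $\Lambda_u$ is holomorphic. Using Cauchy's estimate for $\partial_xb$, we get
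\[
|\Lambda_u|\le\Gamma=C\{\kappa(\phi)^2+\|\omega\|_\infty^2\}.
\]
Gronwall's inequality gives $\|\omega\|_\infty\le C\{\kappa(\phi)+\sup_{t\le T}|W(t)|\}$, so $\Gamma$ has an exponential moment. For the readings (\ref{noise}), treat $\omega$ as latent, add the Gaussian log-density of the readings to $\Lambda_u$, and add their squared norm inside the braces defining $\Gamma$.

The standard example $dX=\phi X\,dt+dW$, with $\phi$ Gaussian as above, violates (H1$'$)(i) but also meets the criterion. Take $\varphi=T\phi$ as the latent variable and put $B(s)=\omega(s)-\varphi\int_0^s\omega$. Given $\varphi$, this is a Brownian motion with drift $\varphi x/\tau$. So $\Lambda_u$ is the Gaussian log-density of $\varphi$ plus $\varphi xB(1)/\tau-\varphi^2x^2/(2T)$, and $\Gamma=C\{1+\varphi^2+B(1)^2\}$ will do.

We have proved the following.

\begin{theorem}\label{sdethm}
Consider the model (\ref{sde}) under (H1$'$), or the example just given, observed continuously or through (\ref{noise}). Let $(x^i,T_i,c_i)$ be any sequence in $\mathfrak X\times\mathfrak T\times\mathfrak C$. Then either no estimator of $\theta$ is consistent on $\Omega$, or the $MLE$ is consistent on $\Omega$ and all the conclusions of Theorem \ref{main} hold.
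\end{theorem}

\subsection{Sharpness of the result}

In the examples, $b=\beta(c,\theta)+\varphi$, $\phi_i\sim N(0,1)$, $x^i=0$ and $T_i=1$. Then $X_i(1)\sim N(\beta(c_i,\theta),2)$ is sufficient.

\medskip\noindent\textbf{Example 1: the exceptional set can be residual and of dimension $p-1$.}
Let $\Omega=\mathfrak C=[0,1]$ and $\beta=(\theta-c)^2$. Take a dense sequence $(\gamma_k)$, and let the $k$-th block of the design consist of $n_k$ copies of $\gamma_k$. Put $N_k=n_1+\dots+n_k$ and require $n_k\ge kN_{k-1}^2$. Then (H2) holds.

The points $\theta_0\in(0,1)$ with $|\theta_0-\gamma_k|<1/n_k$ for infinitely many $k$ form a dense $G_\delta$ set $G$. Fix such a point, and let $n=N_k$ run through these $k$. By Theorem \ref{tight}, only $|\theta-\gamma_k|=O(n_k^{-1/4})$ matters. On that range the earlier blocks contribute $o_P(1)$ to the log-likelihood ratio, while $\sqrt{n_k}\{\beta(\gamma_k,\theta)-\beta(\gamma_k,\theta_0)\}$ asymptotically fills a half-line. So the statistic in (ii) tends to $\max\{N(0,1),0\}^2$ instead of $\chi_1^2$.

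Now adjoin parameters $\theta_2,\dots,\theta_p$, and interleave infinitely many observations with each of these as mean. Then (ii) fails on $G\times(0,1)^{p-1}$.

\medskip\noindent\textbf{Example 2: the coordinates must be curved.}
Let $\beta=(1-c)(\theta_1+\theta_2^2)+c\theta_2$ and $c_i\in\{0,1\}$. Suppose that $k_n$ of the first $n$ covariates equal one, where $k_n\to\infty$ and $k_n=o(\sqrt n)$. At any interior $\theta_0$, the error $v=\hat\theta_n-\theta_0$ satisfies
\[
v_1+2\theta_{0,2}v_2=-v_2^2+O_P(n^{-1/2}),\qquad\sqrt{k_n}\,v_2\law N(0,2).
\]
Hence $v^T\mathcal I_n(\theta_0)v\to\infty$ in probability. The usual statement $\mathcal I_n^{1/2}(\hat\theta_n-\theta_0)\law N(0,I_p)$ fails at every interior point, although Theorem \ref{main} applies.

\medskip\noindent\textbf{Example 3: smoothness is not enough.}
Let $\Omega=\mathfrak C=[0,1]$, and let $\beta_l(\theta)$ be any smooth functions. Choose smooth functions $\chi_l$ with disjoint supports shrinking to $0$ and with $\chi_l(1/l)=1$. If the integers $n_l$ grow fast enough, then $\beta(c,\theta)=\sum_ln_l^{-1/2}\chi_l(c)\beta_l(\theta)$ is $C^\infty$. Taking $n_l$ observations at $c=1/l$ amounts to one observation with mean $\beta_l(\theta)$.

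At stage $j$, first take one such observation with mean $\theta$; these ensure (H2). Choose $K_j$ so that, under every $\theta_0$, the oscillation over $\Omega$ of the log-likelihood so far is at most $K_j$ with probability at least $1-1/j$. Then take observations whose means are disjoint bumps of height one supported in $[1/2,1]$. If $\theta_0<1/2$, these are pure noise. With enough of them, the log-likelihood at the top of some bump gains more than $K_j$ over $[0,1/2]$, with probability at least $1-1/j$. Thus the $MLE$ is inconsistent at every $\theta_0<1/2$. In particular, a Lipschitz condition such as that in Proposition 3.1 of Jacob (2010) cannot replace (H1).

\section{Summary and conclusion}\label{sec4}

Maitra and Bhattacharya (2016) took up likelihood asymptotics for random effects $SDE$'s whose designs vary in a compact set. For analytic models we have shown that the only requirement on the design is that it permit consistent estimation. Likelihood ratio regions and Wald intervals for single components are then asymptotically valid, and the $MLE$ is efficient, outside a set of dimension at most $p-1$. Joint Wald ellipsoids centred at the $MLE$ and based on $\mathcal I_n(\theta_0)$ may fail everywhere.

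Our hypotheses do not contain those of the earlier papers, which allow merely $C^1$ coefficients for a linear Gaussian effect. Example 3 shows that more than smoothness is needed in the present generality. We have not treated unbounded or adaptive designs, and we do not know whether (H1) and (H2) give strong consistency at almost every $\theta_0$.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We use the Weierstrass preparation theorem and two further facts (H\"ormander, 1990, Chapter VI). First, every ideal of germs of holomorphic functions at a point is finitely generated. Second, such ideals are closed: if functions with germs in the ideal converge uniformly on a neighbourhood of the point, then the germ of the limit is in the ideal.

\medskip
\begin{proof}[Proof of Lemma \ref{reduce}]
Fix $(u_*,u_*')\in\U^2$ and balls $D\ni u_*$, $D'\ni u_*'$ from (H1). Let $\overline f,\underline f$ and $\overline f{}',\underline f'$ be the corresponding suprema and infima. By the Cauchy--Schwarz inequality the suprema are integrable. So for each measurable $E$, the function $G_E(u,u')=\int_E(f_u-f_{u'})\,dm$ is holomorphic on $D\times D'$ and bounded by $\int_E(\overline f+\overline f{}')\,dm$. Finitely many of these functions, say the $G_{E_j}$, generate the same ideal at $(u_*,u_*')$ as all of them.

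The bounded holomorphic functions $G$ on $D\times D'$ with germ in this ideal form a Banach space. It is the union, over large integers $l$, of the closed, convex, symmetric sets
\[
\Big\{G:\ |G|\le l\sum_j|G_{E_j}|\ \text{ on the ball of radius $1/l$ about }(u_*,u_*')\Big\}.
\]
By Baire's theorem, $|G|\le C\|G\|_\infty\sum_j|G_{E_j}|$ on one fixed ball, for all such $G$. Taking $G=G_E$ for every $E$ gives
\[
|f_u-f_{u'}|\le C(\overline f+\overline f{}')\sum_j|G_{E_j}(u,u')|\qquad m\text{-almost everywhere}.
\]
By continuity, one null set serves for all points of the ball.

Cover $\U^2$ by finitely many such balls and collect all the sets $E_j$. Let $A$ be the sum over the cover of the functions $C(\overline f/\underline f^{1/2}+\overline f{}'/\underline f'^{\,1/2})$, which lie in $L^2(m)$. Dividing the last display by $\sqrt{f_u}+\sqrt{f_{u'}}$ gives (\ref{lip1}). If $u'\in\U$ and $|u-u'|$ is small, then $(u,u')$ and $(u',u')$ lie in a common ball of the cover. Thus $u'\in D\cap D'$, and (\ref{lip2}) follows.
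\end{proof}

The next device comes from Denef and van den Dries (1988).

\begin{lemma}\label{normal}
Let $Q(z,\theta)=\sum_\alpha c_\alpha(z)\theta^\alpha$ be real analytic near $(z_*,0)$. For some $d$, near this point,
\[
Q(z,\theta)=\sum_{|\alpha|\le d}c_\alpha(z)\{\theta^\alpha+P_\alpha(z,\theta)\},
\]
where the real analytic functions $P_\alpha$ contain only terms of degree greater than $d$ in $\theta$.
\end{lemma}

\begin{proof}
Choose $d$ so that the $c_\alpha$ with $|\alpha|\le d$ generate the ideal of all the coefficients. The partial sums of $\sum_{|\alpha|>d}c_\alpha\theta^\alpha$ lie in the ideal generated by the $c_\alpha\theta^{\alpha'}$ with $|\alpha|\le d$ and $|\alpha'|=d+1$. By closedness, so does the full sum. Take real parts of the coefficients in this representation.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lever}]
We use induction on the number of variables in $\theta$, for all $Z$ and $Q$ at once. With no variables, the sum is at most one.

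The property (\ref{sens}) is preserved under finite unions of sets $\Theta$. It is also preserved under finite unions of sets $Z$, since deleting terms from a denominator increases the ratio. By compactness it suffices to prove it near each point $(z_*,\theta_*)$, and we take $\theta_*=0$.

By Lemma \ref{normal}, $Q(z,\cdot)$ is a scalar multiple of
\[
\tilde Q(v,z,\theta)=\sum_{|\alpha|\le d}v_\alpha\{\theta^\alpha+P_\alpha(z,\theta)\}
\]
for some unit vector $v$. The scalars can be absorbed into the weights. It therefore suffices to treat $\tilde Q$, with $\tilde z=(v,z)$ as design variable, near each point $(v_*,z_*,0)$.

Since $\tilde Q(v_*,z_*,\cdot)\not\equiv0$, Weierstrass preparation applies after a linear change of coordinates $\theta=(\theta',t)$. Up to a factor bounded away from $0$ and $\infty$, it writes $\tilde Q$ as $\sum_{l=0}^{k}p_l(\tilde z,\theta')t^l$, with real analytic $p_l$.

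Fix $\theta'$ and consider the matrix with entries $\sqrt{w_i}\,p_l(\tilde z_i,\theta')$. For every $t$, the $i$-th ratio in (\ref{sens}) for this polynomial is at most the $i$-th diagonal entry of the orthogonal projection onto the column space. If the columns in $K$ form a basis of that space, the Cauchy--Binet formula expresses this entry as
\[
\sum_{J\ni i}\frac{w_JQ_K(\tilde z_J,\theta')^2}{\sum_{J'}w_{J'}Q_K(\tilde z_{J'},\theta')^2}.
\]
Here $J,J'$ range over sets of $|K|$ rows, $w_J=\prod_{j\in J}w_j$, and $Q_K(\tilde z_J,\theta')=\det(p_l(\tilde z_j,\theta'))_{j\in J,\,l\in K}$.

Take suprema over $\theta'$ term by term, and sum over $i$ and over all nonempty $K\subset\{0,\dots,k\}$. Each $J$ is counted $|K|$ times. Each $Q_K$ is analytic and has one fewer $\theta$-variable, so the induction hypothesis bounds the total.
\end{proof}

Write $\mathcal H^s_\infty(E)$ for the infimum of $\sum_jr_j^s$ over all countable covers of $E$ by balls of radii $r_j$.

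\begin{lemma}\label{small}
Let finitely many functions $Q(z,\theta)$ be given, each real analytic near $Z\times\{\theta_*\}$ for some compact $Z$, where $\theta_*\in\R^p$. For every sufficiently small complex ball $\D$ centred at $\theta_*$, there is a concentric real ball $\Theta$, of at most half the radius, with the following property. Let $\Delta(\theta)^2$ be any finite sum of terms $w|Q(z,\theta)|^2$ with $w\ge0$ and $z\in Z$. Then, for $s>p-1$ and $0<\epsilon<1$,
\[
\mathcal H^s_\infty\{\theta\in\Theta:\Delta(\theta)<\epsilon\sup_\D\Delta\}\le C_s\epsilon^{c_s},
\]
where $C_s,c_s>0$ do not depend on the sum.
\end{lemma}

\begin{proof}
Lemma \ref{normal} and compactness give $d$ such that, for small $\D$ and all $z\in Z$,
\[
\sup_\D|Q(z,\cdot)|^2\le C\sum_{|\alpha|\le d}|\partial_\theta^\alpha Q(z,\theta_*)|^2 .
\]
Write $\Delta=|\mathbf Q|$, where $\mathbf Q$ has the components $\sqrt w\,Q(z,\cdot)$, and normalize so that $\sup_\D\Delta=1$. Summing the inequality shows that $|\partial^\alpha\mathbf Q(\theta_*)|\ge c$ for some $\alpha$ of order $d'\le d$.

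Let $q$ be the component of $\mathbf Q$ along this real vector, so that $|q|\le\Delta\le1$ on $\D$. By polarization, $|\partial_v^{d'}q(\theta_*)|\ge c$ for some real unit direction $v$. Put $q_k=\partial_v^kq$. By Cauchy's estimates there is a fixed small ball $\Theta$ on whose double $|q_{d'}|\ge c$ and all the $q_k$, $k\le d'$, are $C$-Lipschitz.

Let $\gamma=\min\{1,s-p+1\}/2$ and $\epsilon_k=\epsilon^{\gamma^k}$. We may assume that $\epsilon$ is small. If $|q(\theta)|<\epsilon$, then for some $k<d'$ we have $|q_k(\theta)|\le\epsilon_k$ and $|q_{k+1}(\theta)|>\epsilon_{k+1}$. Choose $C\epsilon_k^{1-p}$ lines parallel to $v$ that pass within $\epsilon_k$ of every point of $\Theta$. Then $\theta$ is within $\epsilon_k$ of a point of one of these lines at which
\[
|q_k|\le C\epsilon_k,\qquad|q_{k+1}|\ge\epsilon_{k+1}/2 .
\]
Since $|q_{d'}|\ge c$, Rolle's theorem shows that on each line, within the double of $\Theta$, such points form boundedly many intervals. Each interval has length at most $C\epsilon_k/\epsilon_{k+1}$.

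The points $\theta$ belonging to a given $k$ are thus covered by $C\epsilon_k^{1-p-\gamma}$ balls of radius $2\epsilon_k$. Their content is at most $C\epsilon_k^\gamma\le C\epsilon^{\gamma^d}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{chart}]
Hausdorff dimension is stable under countable unions, so it suffices to work near one point $\theta_*\in int(\Omega)$. Put $\delta=1/(18p)$.

\medskip\noindent\emph{Step 1: monotone quantities.}
We make the sample size continuous and add an artificial observation of $\theta$, to be removed in Step 6. Let $\lambda$ be continuous and nondecreasing on $[0,\infty)$, with $\lambda(0)=0$ and $\lambda(n)=\rho_n^{-1/2}$ for $n\ge1$. Let $w_i(t)=\min\{1,(t-i+1)^+\}$. For a large number $L$ and real $t\ge0$, put
\[
F_t(\theta)=\big((L+\lambda(t))\theta,\ w_1(t)\eta_1(\theta),\ w_2(t)\eta_2(\theta),\dots\big).
\]
Only finitely many components are nonzero. For $j\in S\subset\{1,\dots,p\}$ and complex $\theta$, define
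\begin{align*}
\mu_{j,S}(t,\theta)&=\min\{|\dd F_t(\theta)a|:\ a\in\C^S,\ a_j=1\},\\
v_S(t,\theta)&=\max\{|\dd\psi(\theta)a|/|\dd F_t(\theta)a|:\ 0\ne a\in\C^S\},
\end{align*}
where $\C^S$ is the coordinate subspace. Then $\mu_{j,S}$ is nondecreasing in $t$, and $v_S$ is nonincreasing.

Let $\Delta_S^2$ be the sum of the squared moduli of the $|S|\times|S|$ minors of the Jacobian of $F_t$ in the variables $S$, with $\Delta_\emptyset=1$. Let $\Delta_S'^{\,2}$ be the corresponding sum over those minors of the Jacobian of $(F_t,\psi)$ that contain the row of $\psi$. The Cauchy--Binet formula and the standard identities for Gram determinants give
\[
\mu_{j,S}=\Delta_S/\Delta_{S\setminus j},\qquad v_S=\Delta_S'/\Delta_S .
\]
Each minor is a weight times one of finitely many analytic functions of $\theta$ and at most $p$ design points. So Lemma \ref{small} applies to all the functions $\Delta_S(t,\cdot)$ and $\Delta'_S(t,\cdot)$, with $\D$, $\Theta$ and constants independent of $t$ and $L$. Take $\D$ so small that $\eta$ and $\psi$ are holomorphic and bounded there, and that its real points lie in $\Omega$.

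\medskip\noindent\emph{Step 2: the exceptional set.}
Put
\[
\bar\mu_{j,S}(t)=\sup_\D\Delta_S(t,\cdot)\big/\sup_\D\Delta_{S\setminus j}(t,\cdot).
\]
This function is continuous, equals $L$ at $t=0$, and is at least $L+\lambda(t)$. For each integer $l$, the set $\{t:2^l\le\bar\mu_{j,S}(t)\le2^{l+1}\}$ is therefore compact, and is empty unless $2^{l+1}\ge L$. Call its least and greatest elements \emph{$l$-marked}. As $(j,S)$ varies, there are at most $2p2^p$ such times for each $l$.

Let $\mathcal E_L$ consist of the $\theta_0\in\Theta$ such that
\[
\Delta(t,\theta_0)<2^{-\delta l/2}\sup_\D\Delta(t,\cdot)
\]
for some $l$, some $l$-marked $t$, and some $\Delta$ among the $\Delta_S,\Delta_S'$. By Lemma \ref{small}, $\mathcal H^s_\infty(\mathcal E_L)\le C_sL^{-c_s\delta/2}$ for every $s>p-1$. These bounds are summable along powers of two. Hence $\mathcal E=\limsup_r\mathcal E_{2^r}$ has Hausdorff dimension at most $p-1$.

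In Steps 3--5, $L$ is sufficiently large and $\theta_0\in\Theta\setminus\mathcal E_L$. Subtracting constants, we arrange that $F_t(\theta_0)=0$ and $\psi(\theta_0)=0$.

\medskip\noindent\emph{Step 3: estimates at all times.}
Fix $t$ and $j\in S$. Put $M=\bar\mu_{j,S}(t)$, and let $B$ be the complex ball of radius $M^{-\delta}$ about $\theta_0$. Let $t^-\le t\le t^+$ be the marked times for this pair $(j,S)$ and $l=\lfloor\log_2M\rfloor$.

Each $\Delta$ is the norm of a holomorphic vector, and so is $C\sup_\D\Delta$-Lipschitz near $\Theta$. At the times $t^\pm$ we therefore have
\[
\tfrac12M^{-\delta/2}\sup_\D\Delta\le\Delta\le\sup_\D\Delta\quad\text{on }B.
\]
Also $\bar\mu_{j,S}(t^\pm)\in[M/2,2M]$. Monotonicity now gives, for $\theta\in B$,
\begin{gather}
M^{1-\delta}\le\mu_{j,S}(t^-,\theta)\le\mu_{j,S}(t,\theta)\le\mu_{j,S}(t^+,\theta)\le M^{1+\delta},\label{two}\\
v_S(t^+,\theta)\le M^{2\delta}v_S(t^+,\theta_0)\le M^{2\delta}v_S(t,\theta_0).\notag
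\end{gather}
Let $V(\theta)\in\C^S$ be the unique minimizer defining $\mu_{j,S}(t^+,\theta)$. It depends smoothly on $\theta$, and on $B$ it satisfies
\begin{equation}
V_j=1,\qquad|\dd F_t\,V|\le M^{1+\delta},\qquad|\dd\psi\,V|\le M^{1+3\delta}v_S(t,\theta_0).\label{field}
\end{equation}

Now choose $j$ to attain $M_S=\min_{j\in S}\bar\mu_{j,S}(t)$, so that $M=M_S$. For any $j'\in S$, continuity provides a time $t'\le t$ at which $\bar\mu_{j',S}(t')=M$. By (\ref{two}) at time $t'$ and monotonicity, $\mu_{j',S}(t,\cdot)\ge M^{1-\delta}$ on the same ball $B$. Hence
\begin{equation}
|\dd F_t(\theta)a|\ge M^{1-\delta}|a|/\sqrt p\qquad(\theta\in B,\ a\in\C^S).\label{lower}
\end{equation}
If $S'=S\setminus j$ is nonempty and $j'$ attains $M_{S'}$, then
$M_{S'}^{1+\delta}\ge\mu_{j',S'}(t,\theta_0)\ge\mu_{j',S}(t,\theta_0)\ge M^{1-\delta}$. Therefore
\begin{equation}
M_{S'}\ge M^{1-2\delta}.\label{order}
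\end{equation}

\medskip\noindent\emph{Step 4: adding one coordinate at a time.}
Fix $t$, and write $F=F_t$ and $v_S=v_S(t,\theta_0)$. An \emph{$S$-chart of radius $R$} is a holomorphic map $\Phi$ from the ball $|x|<R$ of $\C^{|S|}$ into $\D\cap(\theta_0+\C^S)$ such that $\Phi(0)=\theta_0$, the map $\dd(F\circ\Phi)(0)$ is an isometry, and
\[
\|\dd(F\circ\Phi)(x)-\dd(F\circ\Phi)(0)\|\le\tfrac12,\qquad\|\dd(\psi\circ\Phi)(x)\|\le2v_S .
\]
We prove by induction on $k=|S|$ that there is an $S$-chart of radius $M_S^{1-9k\delta}$.

Take $j$, $M=M_S$, $B$, $V$ and $S'$ as at the end of Step 3, and put $R=M^{1-(9k-7)\delta}/(2p)$. By (\ref{order}) and the induction hypothesis, there is an $S'$-chart $\Phi'$ of radius $R$. When $k=1$, it is the constant map on a point, and the degree argument below is not needed.

For $|x|\le R/2$ and complex $|s|<R/8$, let $\Xi_s(x)$ be the point reached from $\Phi'(x)$ by following the vector field $sM^{-1-\delta}V$ for unit time. Consider the path from $\theta_0$ that follows the image under $\Phi'$ of the segment $[0,x]$, and then this flow. As long as it stays in $B$, its image under $F$ has length at most $3R/4+R/8<R$, by (\ref{field}). By (\ref{lower}), its own length is then at most $M^{-\delta}/2$. So it never leaves $B$, the point $\Xi_s(x)$ is well defined, and
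\begin{equation}
|F(\Xi_s(x))|\le R,\qquad|\psi(\Xi_s(x))|\le2RM^{2\delta}v_S .\label{size}
\end{equation}

The chart $\Phi'$ is an injective immersion. Hence $\Xi_s$ is a diffeomorphism of $\{|x|<R/2\}$ onto an open subset $O_s$ of the slice $\theta_j=\theta_{0,j}+sM^{-1-\delta}$ of $\theta_0+\C^S$. It preserves orientation, because it deforms to the holomorphic map $\Phi'$ as $s\to0$. The union of the sets $O_s$ is open in $\theta_0+\C^S$.

The map $\Xi_s$ need not be holomorphic, so we replace it by one that is. Let $\pi$ be the adjoint of the isometry $\dd(F\circ\Phi')(0)$. Then
\[
|\pi F(\Xi_s(x))-x|\le|x|/2+|s|<3R/8 .
\]
A linear homotopy to the identity shows that the holomorphic map $\pi F:O_s\to\C^{k-1}$ has degree one over every $y$ with $|y|<R/8$. The fibre over $y$ is a compact analytic subset of $O_s$, and so is finite. The local degree of a holomorphic map at an isolated preimage is positive, and equals one only if the Jacobian there is nonzero (Griffiths and Harris, 1978, Section 5.2). So the fibre is a single nondegenerate point $\Psi(y,s)$. By the implicit function theorem, $\Psi$ is holomorphic on $\{|y|<R/8,\ |s|<R/8\}$. It satisfies $\Psi(0,0)=\theta_0$ and the bounds (\ref{size}).

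At the origin, $\partial_y(F\circ\Psi)$ is an isometry onto $\dd F(\theta_0)\C^{S'}$. The vector $\partial_s(F\circ\Psi)$ is annihilated by $\pi$, and so is orthogonal to this space. Its norm is therefore
\[
\varkappa=\mu_{j,S}(t,\theta_0)M^{-1-\delta}\in[M^{-2\delta},1].
\]
Put $\Phi(y,s)=\Psi(y,s/\varkappa)$. Then $\dd(F\circ\Phi)(0)$ is an isometry and $\|\dd(\psi\circ\Phi)(0)\|=v_S$. By (\ref{size}) and Cauchy's estimates, on the ball of radius $\varkappa R/16$,
\[
\|\dd^2(F\circ\Phi)\|\le CM^{4\delta}/R,\qquad\|\dd^2(\psi\circ\Phi)\|\le CM^{6\delta}v_S/R .
\]
So $\Phi$ is an $S$-chart of radius $cRM^{-6\delta}$. Since $M\ge L$ is large, this is at least $M^{1-9k\delta}$, and the induction is complete.

\medskip\noindent\emph{Step 5: there are no other sheets.}
For $S=\{1,\dots,p\}$, Step 4 gives a chart $\Phi$ of radius $L^{1/2}$ at every time $t$. Let $G_t$ consist of the coordinates of $F_t$ along a real orthonormal basis of the range of $\dd F_t(\theta_0)$. The differential of $G_t\circ\Phi$ stays within $1/2$ of a unitary matrix. Thus $G_t\circ\Phi$ has a holomorphic inverse, with differential of norm at most $2$, on the ball of radius $R_L=L^{1/2}/2$.

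Composing $\Phi$ with this inverse gives a holomorphic map $\Phi_t^L$ from that ball into $\D$, with $\Phi_t^L(0)=\theta_0$ and $G_t\circ\Phi_t^L=\mathrm{id}$. It satisfies
\begin{equation}
|x|\le|F_t(\Phi^L_t(x))|\le3|x|,\qquad\|\dd(\psi\circ\Phi^L_t)(x)\|\le4\|\dd(\psi\circ\Phi^L_t)(0)\| .\label{final}
\end{equation}
It is real at real points, because its germ at $0$ inverts the real analytic map $G_t$. We claim that, for all $t\ge0$,
\begin{equation}
\theta\in\D,\quad|F_t(\theta)|\le R_L/8\quad\Longrightarrow\quad\theta=\Phi_t^L(G_t(\theta)).\label{sheet}
\end{equation}

First note that $\theta=\Phi_t^L(G_t(\theta))$ holds along any path in $\D$ that starts at $\theta_0$ and on which $|F_t|<R_L$. Indeed, the set of path parameters where it holds is closed, and it is open because $\Phi_t^L$ has open image. As $F_0$ is affine, this proves (\ref{sheet}) for $t=0$.

Suppose that (\ref{sheet}) holds at time $t$, and that $t'\ge t$ satisfies $\sup_\D|F_{t'}-F_t|\le R_L/8$. Let $|F_{t'}(\theta)|\le R_L/8$. By monotonicity $|F_t(\theta)|\le R_L/8$, so $\theta=\Phi_t^L(x)$ with $|x|\le R_L/8$. On the image under $\Phi_t^L$ of the segment $[0,x]$ we have $|F_{t'}|\le R_L/2$. The preceding remark gives (\ref{sheet}) at time $t'$. Since $t\mapsto F_t$ is continuous in the supremum norm, finitely many such steps reach any given time.

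\medskip\noindent\emph{Step 6: removing the artificial observation.}
Let $\theta_0\in\Theta\setminus\mathcal E$, and let $L_n$ be the largest power of two not exceeding $\rho_n^{-1/2}$. For large $n$ we have $\theta_0\notin\mathcal E_{L_n}$. Take $t=n$ and $L=L_n$, and put $\Phi_n=\Phi_n^{L_n}$ and $R_n=L_n^{1/2}/2$.

By (\ref{final}), $|\Phi_n(x)-\theta_0|\le3R_n/L_n\to0$, which is (a). The same display gives (d) and the first half of (b).

If $\theta\in\Omega$ and $e_n(\theta,\theta_0)\le3R_n$, then for large $n$ (\ref{dini}) gives $|\theta-\theta_0|\le\rho_n$. Thus $\theta\in\D$, and the artificial block of $F_n(\theta)$ has norm at most $2\rho_n^{1/2}$. Consequently
\[
e_n(\theta,\theta_0)\le|F_n(\theta)|\le e_n(\theta,\theta_0)+2\rho_n^{1/2}.
\]
With (\ref{final}) this gives the second half of (b), and with (\ref{sheet}) it gives (c).
\end{proof}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
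\item Delattre, M. (2021). A review on asymptotic inference in stochastic differential equations with mixed effects. \emph{Jpn. J. Stat. Data Sci.} 4. arXiv:2009.07516.
\item Delattre, M., Genon-Catalot, V. and Samson, A. (2013). Maximum likelihood estimation for stochastic differential equations with random effects. \emph{Scand. J. Statist.} 40, 322--343.
\item Delattre, M. and Masuda, H. (2025). Quasi-likelihood inference for SDE with mixed-effects observed at high frequency. arXiv:2508.17910.
\item Denef, J. and van den Dries, L. (1988). $p$-adic and real subanalytic sets. \emph{Ann. of Math.} 128, 79--138.
\item Drton, M. (2009). Likelihood ratio tests and singularities. \emph{Ann. Statist.} 37, 979--1012.
\item Fahrmeir, L. and Kaufmann, H. (1985). Consistency and asymptotic normality of the maximum likelihood estimator in generalized linear models. \emph{Ann. Statist.} 13, 342--368.
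\item Griffiths, P. and Harris, J. (1978). \emph{Principles of Algebraic Geometry}. Wiley.
\item Gro{\ss}e Ruse, M., Samson, A. and Ditlevsen, S. (2017). Multivariate inhomogeneous diffusion models with covariates and mixed effects. arXiv:1701.08284.
\item Hoadley, B. (1971). Asymptotic properties of maximum likelihood estimators for the independent not identically distributed case. \emph{Ann. Math. Statist.} 42, 1977--1991.
\item H\"ormander, L. (1990). \emph{An Introduction to Complex Analysis in Several Variables}, 3rd ed. North-Holland.
\item Ibragimov, I. A. and Has'minskii, R. Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.
\item Jacob, C. (2010). Conditional least squares estimation in nonstationary nonlinear stochastic regression models. \emph{Ann. Statist.} 38, 566--597.
\item Kakutani, S. (1948). On equivalence of infinite product measures. \emph{Ann. of Math.} 49, 214--224.
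\item Langberg, M. and Schulman, L. J. (2010). Universal $\epsilon$-approximators for integrals. \emph{Proc. 21st ACM--SIAM Symposium on Discrete Algorithms}, 598--607.
\item Le Cam, L. (1970). On the assumptions used to prove asymptotic normality of maximum likelihood estimates. \emph{Ann. Math. Statist.} 41, 802--828.
\item Maitra, T. and Bhattacharya, S. (2016). On asymptotics related to classical inference in stochastic differential equations with random effects. \emph{Statist. Probab. Lett.} 110. arXiv:1407.3968.
\item P\'azman, A. and Pronzato, L. (2006). On the irregular behavior of LS estimators for asymptotically singular designs. \emph{Statist. Probab. Lett.} 76, 1089--1096.
\item Pronzato, L. (2009). Asymptotic properties of nonlinear estimates in stochastic models with finite design space. \emph{Statist. Probab. Lett.} 79, 2307--2313.
\item Sweeting, T. J. (1980). Uniform asymptotic normality of the maximum likelihood estimator. \emph{Ann. Statist.} 8, 1375--1381.
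\item van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Watanabe, S. (2009). \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press.
\item Wu, C.-F. (1981). Asymptotic theory of nonlinear least squares estimation. \emph{Ann. Statist.} 9, 501--513.
\end{list}

\end{document}
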